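# Asymptotic Normality at Most Points for Wide, Weight-Bounded Multi-Layer ReLU Networks with Four or More Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit theory for least squares over multi-layer ReLU networks describes averages of the fitted function, but not individual predictions. We study networks with any fixed number $L\ge2$ of wide, fully fitted hidden layers and with $\ell^1$-bounded weights. We assume at least four predictors, a design density bounded above and below, sub-Gaussian errors, and a target of finite path norm. If the weight bound grows slowly to infinity, the error of every global near-minimizer is asymptotically normal with mean zero, outside a set of inputs of vanishing volume. The rate depends explicitly on the depth and can be brought arbitrarily close to the minimax rate. A Student interval computed from a fixed number of fits has asymptotically exact coverage at most inputs.

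**Keywords:** Asymptotic Normality, Confidence Intervals, Sieve Estimators, Rectified Linear Unit

**JEL classification:** C14; C45.

## 1 Introduction

A fitted ReLU network returns a number $\hat f_n(x)$ at each input $x$. Attaching a standard error to that number requires its sampling distribution. For networks whose hidden layers are all fitted to the data, little is known about this distribution.

Fallahgoul, Franstianto, and Loeper (2019) treat the multi-layer ReLU network with $\ell^1$-bounded weights as a sieve. Building on Shen, Jiang, Sakhanenko, and Lu (2019), they obtain consistency and a rate at fixed depth. They also give a normal limit for $n^{-1/2}\sum_i(\hat f_n-f_0)(x_i)$, for which they let the depth grow. That statistic is a single average. With an unconstrained output bias it equals $n^{-1/2}\sum_i\epsilon_i$, whatever the hidden layers do. They leave the asymptotic distribution of multi-layer networks, and tests based on it, for future research.

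Other work on inference changes either the question or the estimator. Chen and Shen (1998) and Farrell, Liang, and Misra (2021) study smooth functionals. Horel and Giesecke (2020) construct significance tests for one hidden layer. Ballarin, Gonon, and Grigoryeva (2026) draw the hidden weights at random, and Meng and Li (2025) average many subsampled fits. Madrid Padilla et al. (2024) and Kuzborskij and Abbasi-Yadkori (2025) give confidence bounds. We know of no pointwise limit law for a single multi-layer least squares network in nonparametric regression. Normality cannot be taken for granted, since least squares over convex functions of one variable has a non-normal limit (Groeneboom, Jongbloed, and Wellner, 2001).

This paper supplies such a law for the sieve of Fallahgoul, Franstianto, and Loeper (2019) with wide layers. For every fixed depth $L\ge2$ and dimension $d\ge4$, we prove that $\hat f_n(x)-f_0(x)$ is asymptotically normal and centered at most points $x$. We identify the order of its standard deviation, and we give confidence intervals that need neither a bias correction nor a variance formula. The results require a random design, sub-Gaussian errors, a target of finite path norm, and a slowly diverging weight bound. They concern global near-minimizers, not a particular training algorithm.

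The mechanism is as follows. The error oscillates at some frequency $k$. A node of the last hidden layer helps to fit noise at this frequency only through an oscillating pattern multiplied by a much coarser envelope. There are so few patterns that they can be chosen before the data are seen, and only the envelopes need to respond to the noise. The sieve is also almost invariant under small affine changes of the input, which prevents any one envelope from dominating a prediction. Normality then follows from a second-order Poincaré inequality.

Section 2 describes the networks and Section 3 the statistical setting. Section 4 contains the results, and Section 5 concludes. The proofs are in Appendix A.

## 2 ReLU feed-forward network

Write $t_+=\max(t,0)$. A network with $L$ hidden layers has nodes
$$h_{u,j}(x)=\Big(\sum_{l\ge1}\gamma_{u,j,l}\,h_{u-1,l}(x)+\gamma_{u,j,0}\Big)_+,\qquad 1\le u\le L,$$
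where $h_{0,l}(x)=x_l$. The output node, in layer $L+1$, has no activation. We impose $\sum_{l\ge0}|\gamma_{u,j,l}|\le M_{n,u}$ with $M_{n,u}\ge1$, and call $M_n=\prod_uM_{n,u}$ the weight bound.

Let $\mathcal B_0=\{x\mapsto w\cdot x+b:|w|_1+|b|\le1\}$. Let $\mathcal B_{u+1}$ be the absolutely convex hull of $\{f_+:f\in\mathcal B_u\}$, closed under locally uniform convergence on $\mathbb R^d$. Each $\mathcal B_u$ contains the constant 1. By homogeneity, the closure of the above networks, over all widths, is $M_n\mathcal B_L$.

For $f$ on $\mathcal X=[0,1]^d$, the path norm $\|f\|_{(u)}$ is the smallest $t$ such that $f$ agrees on $\mathcal X$ with a member of $t\mathcal B_u$. These are the spaces of E and Wojtowytsch (2020). The norm $\|\cdot\|_{(L)}$ is finite for every network with at most $L$ hidden layers, and on the Sobolev space $H^{(d+3)/2}(\mathcal X)$.

**Notation:** $\|\cdot\|$ is the $L^2$ norm and $\mathbb B$ the unit ball of $L^2(\mathbb R^d)$. $\mathrm{Ent}(t,\mathcal S)$ is the logarithm of the covering number of $\mathcal S$ at radius $t$, in $L^2$ unless stated otherwise. $W$ is Gaussian white noise on $\mathbb R^d$, and $w(\mathcal S)=\mathbb E\sup_{\mathcal S}|W|$. For an integer $\ell$, the operator $\Pi_\ell$ averages over the cells of the grid $\ell^{-1}\mathbb Z^d$.

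Fix a smooth even $\varphi$ with $1_{\{|\xi|\le1\}}\le\varphi\le1_{\{|\xi|\le2\}}$, and let $S_m$ be the Fourier multiplier $\varphi(\xi/m)$. An affine map $\gamma(y)=\mathbf Gy+\mathbf b$ acts unitarily by $U_\gamma u=|\det\mathbf G|^{1/2}u\circ\gamma$. Its distance from the identity is $\|\mathbf G-I\|_{\rm op}+|\mathbf b|$. Constants $c,C$ never depend on $n$.

## 3 The setting

We observe $y_i=f_0(x_i)+\epsilon_i$ for $i\le n$, and put $\mathbb Q_n(f)=n^{-1}\sum_i(y_i-f(x_i))^2$.

**Assumption 3.1.**

1. $d\ge4$ and $L\ge2$ are fixed.
2. The $x_i$ are i.i.d. on $\mathcal X$, with a density $p$ bounded above and away from zero there.
3. The $\epsilon_i$ are i.i.d., independent of the $x_i$, centered and sub-Gaussian, with variance $\sigma^2>0$.
4. $\|f_0\|_{(L)}<\infty$.
5. $M_n\to\infty$ and $M_n=o(n^{1/(2d+2)})$.

Depth enters through the numbers
$$s_1=\frac{d+3}2,\qquad s_{u+1}=\frac d2+2-\frac d{s_u},\qquad \alpha_u=\frac d{s_u}.$$
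By induction $s_u>d/2$, and $s_u-s_{u+1}=(s_u-2)(s_u-d/2)/s_u>0$. Hence $8/7\le\alpha_u<2$. Define $\mu$, $k$, $N$ and $\delta_n$ by
$$\mu=\frac{\sqrt nM_n}{\sigma}=k^{s_L+d/2},\qquad N=k^d,\qquad \delta_n=\sigma\sqrt{\frac Nn}\asymp M_n^{\frac d{2s_L+d}}\,n^{-\frac{s_L}{2s_L+d}}.$$
An *approximate sieve estimator* is any measurable $\hat f_n\in M_n\mathcal B_L$ with
$$\mathbb Q_n(\hat f_n)\le\inf_{M_n\mathcal B_L}\mathbb Q_n+o_{\mathbb P}(\delta_n^2).\tag{3.1}$$

## 4 Main results

### 4.1 Existence

**Lemma 4.1.1 (Existence).** *If every hidden layer has at least $(n+1)^L$ nodes, the infimum in (3.1) is attained by a network with that architecture and the stated weight bounds.*

Narrower networks are covered by our results whenever they satisfy (3.1).

### 4.2 Rate of convergence

The proof of normality needs the entropy of the sieve with no logarithmic loss.

**Lemma 4.2.1 (Entropy).** *Let $d\ge4$ and $u\ge1$, and fix a bounded cube $\Omega$. For all $t>0$ and all probability measures $Q$ on $\Omega$,*
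$$\mathrm{Ent}(t,\mathcal B_u;L^9(Q))\le Ct^{-\alpha_u}.$$
*For small $t$, $\mathrm{Ent}(t,\mathcal B_u;L^2(\mathcal X))\ge ct^{-\alpha_u}$.*

For one hidden layer and Lebesgue $L^2$, this is due to Siegel and Xu (2024). For more layers, Nakhleh and Nowak (2026) place the exponent between $\alpha_1$ and 2; see also Barron and Klusowski (2018). We use the following result.

**Remark 4.2.1** (Rudelson and Vershynin, 2006, Theorem 1.3 and its $L^q$ version). *If the fat-shattering dimension of a class at every scale $t$ is at most $Ct^{-\alpha}$, then for each $q<\infty$ its $L^q(Q)$ entropy is at most $C't^{-\alpha}$, uniformly in $Q$.*

Their regularity hypothesis is met by taking the product of the class with the box $\prod_j[0,(C/j)^{1/\alpha}]$.

By Lemma 4.2.1 and Yang and Barron (1999), the minimax $L^2$ rate over $\mathcal B_L$ under Gaussian errors is $n^{-s_L/(2s_L+d)}$. For $d=4$ it is $n^{-5/17}$ with two hidden layers and $n^{-13/46}$ with three. Our $\delta_n$ exceeds this rate by a factor that may grow as slowly as desired.

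### 4.3 Asymptotic normality

**Theorem 4.3.1 (Asymptotic Normality).** *Under Assumption 3.1 there are deterministic functions $v_n\ge0$ on $\mathcal X$, not depending on $f_0$, with*
$$\sup_n\int_{\mathcal X}v_n^2<\infty,\qquad \lim_{t\downarrow0}\limsup_n\mathrm{vol}\{v_n<t\}=0,$$
*such that every approximate sieve estimator satisfies*
$$\int_{\mathcal X}\sup_z\Big|\mathbb P\big(\hat f_n(x)-f_0(x)\le z\,\delta_nv_n(x)\big)-\Phi(z)\Big|\,dx\longrightarrow0.$$
*Here $\Phi$ is the standard normal distribution function.*

*More generally, fix $J\ge1$ and $c\in\mathbb R^J\setminus\{0\}$. The same holds for $\sum_jc_j(\hat f_n-f_0)(x^j)$, with standard deviation $\delta_n(\sum_jc_j^2v_n(x^j)^2)^{1/2}$ and the integral taken over $(x^1,\dots,x^J)\in\mathcal X^J$.*

**Corollary 4.3.1 (Confidence Intervals).** *Let Assumption 3.1 hold and fix $G\ge2$. Compute an approximate sieve estimator on each of $G$ independent samples of size $n$. Let $\bar f(x)$ and $\hat s(x)$ be the mean and sample standard deviation of the $G$ predictions. Then*
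$$\bar f(x)\pm t_{G-1,1-a/2}\,\hat s(x)/\sqrt G$$
*covers $f_0(x)$ with a probability that converges to $1-a$ in $L^1(\mathcal X)$.*

Intervals of this form go back at least to Ibragimov and Müller (2010). The theorem provides the centered normal limit that they require.

The theorem rests on four lemmas, all under Assumption 3.1. For $\mathcal S\subset L^2(\mathbb R^d)$ put
$$\Lambda(z)=2W(z)-\|z\|^2,\qquad \Lambda^*(\mathcal S)=\sup_{\mathcal S}\Lambda,\qquad V(\mathcal S)=\mathbb E\Lambda^*(\mathcal S).$$
For convex $\mathcal S$, let $g_{\mathcal S}$ be the maximizer. Extend $p$ by zero, and set $\mathcal K=\mu\sqrt p\,\mathcal B_L$ and $g=g_{\mathcal K}$.

**Lemma 4.3.1 (White Noise).** *The data can be coupled with $W$ so that*
$$\big\|\sqrt p\,(\hat f_n-f_0)/\delta_n-g/\sqrt N\big\|=o_{\mathbb P}(1).$$

**Lemma 4.3.2 (Non-degeneracy).** $\lim_{t\downarrow0}\limsup_n\mathrm{vol}\{x\in\mathcal X:\mathbb Eg(x)^2<tN\}=0$.

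We now make the patterns and envelopes precise. A sequence of *block sets* is a sequence of Minkowski integrals
$$\mathcal Z=\sum_{i=1}^m\int U_\gamma T_i\mathcal A_i\ \psi(\gamma)\,d\gamma,\qquad T_ia=\Psi\sum_{v\in\mathcal V}b_{i,v}\,a_v,\qquad \Psi=S_{Rk}-S_{k/R},$$
with the following properties.

- The number $R\ge2$, the finite set $\mathcal V$ and the smooth probability density $\psi$ do not depend on $n$. The support of $\psi$ is within $1/4$ of the identity.
- The patterns $b_{i,v}$ are deterministic functions with $|b_{i,v}|\le C$.
- The envelope $a=(a_v)$ lies in the Euclidean space $\mathbb V$ of tuples of functions on $\Omega_1=[-1,2]^d$ that are constant on cells of side $1/\ell$, with the $L^2$ norm.
- Each $\mathcal A_i\subset\mathbb V$ is compact, convex and symmetric, with radius at most $C\ell^{d/2}$.
- $\ell=o(k)$ and $m\ell^d\le CN$.

**Lemma 4.3.3 (Structure of the Fit).** *For every $\varepsilon>0$ there are block sets with $\mathbb E\|g-g_{\mathcal Z}\|^2\le\varepsilon N$ for large $n$.*

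**Lemma 4.3.4 (Vanishing Curvature).** *Given block sets and $\varepsilon>0$, there is a centered field $Y_x\in\mathbb D^{2,4}$ with*
$$\int\mathbb E\big(Y_x-g_{\mathcal Z}(x)/\sqrt N\big)^2dx\le\varepsilon,\qquad \|\nabla Y_x\|\le C,\qquad \int_{\mathcal X}\mathbb E\|\nabla^2Y_x\|_{\rm op}^4\,dx\to0.$$

Here $\nabla$ is the Malliavin derivative with respect to $W$, and $\mathbb D^{2,4}$ is the corresponding Sobolev space. The last lemma is designed for the following inequality.

**Remark 4.3.1** (Chatterjee, 2009; Nourdin, Peccati, and Reinert, 2009). *If $Y\in\mathbb D^{2,4}$ is centered with variance $v^2>0$, then*
$$d_{TV}\big(Y,\mathcal N(0,v^2)\big)\le Cv^{-2}\big(\mathbb E\|\nabla Y\|^4\ \mathbb E\|\nabla^2Y\|_{\rm op}^4\big)^{1/4}.$$

## 5 Summary and future research

Under Assumption 3.1, the predictions of a wide least squares ReLU network of any fixed depth $L\ge2$ are asymptotically normal and centered at most inputs. This justifies ordinary Student intervals at those inputs.

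The theorem does not single out a prescribed input, give a speed for the normal approximation, or show that $v_n$ converges. The condition $d\ge4$ is used through $\alpha_u>1$, and $M_n\to\infty$ is used to make the target negligible beside the weight bound. Lower dimensions, a fixed weight bound, and networks produced by gradient descent are left for further work.

## A Proofs

On all the sets below, $W$ has a continuous linear version. This holds for sets with a finite Dudley integral, and it passes to the closed convex hulls, sums and Minkowski integrals that we form. If $\mathcal S$ is compact and convex, the first-order condition gives, for $z\in\mathcal S$,
$$W(z-g_{\mathcal S})\le\langle g_{\mathcal S},z-g_{\mathcal S}\rangle,\qquad \|z-g_{\mathcal S}\|^2\le\Lambda^*(\mathcal S)-\Lambda(z).\tag{A.1}$$

### A.1 Gaussian tools

We use Dudley's entropy bound, Sudakov's bound $\mathrm{Ent}(t,\mathcal S)\le Cw(\mathcal S)^2/t^2$, and three further inequalities.

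- The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967).
- A standard Gaussian vector $\xi$ satisfies $\mathbb E\,\mathrm{dist}(\xi,\mathcal S)^2\le-2\log\mathbb P(\xi\in\mathcal S)$ (Talagrand, 1996).
- For arbitrary shifts $m_z$, we have $\log\mathbb E\exp\sup_z\{W(z)-\|z\|^2/2+m_z\}\le\mathbb E\sup_z\{W(z)+m_z\}$.

The third is a form of the Tsirelson–Vitale inequality. It follows by applying $\log\mathbb E\exp\inf_y\{F(y)+|\xi-y|^2/2\}\le\mathbb EF(\xi)$ (Bobkov and Götze, 1999) to a supremum of affine functions.

**Lemma A.1.** *Suppose that $\mathcal U\subset\varrho\mathbb B$ is covered by $C_0Dt^{-C_0}$ balls of radius $t\varrho$, for every $t\le1$. Let $\mathcal H$ be its closed absolutely convex hull. For $A\ge1$ and $r>0$,*
$$\mathbb P\big(\sup_{\mathcal U}|W|\le CA\varrho\big)\ge\exp(-CDe^{-A^2/2}),\qquad w(\mathcal H\cap r\mathbb B)\le CA\varrho+Cr\sqrt D\,e^{-A^2/4}.$$

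*Proof.* Chain along nets of radius $2^{-j}\varrho$. Level $j\ge0$ has at most $CD2^{C_0j}$ links, each of norm at most $2^{1-j}\varrho$. Require $|W|$ on each such link to be at most $A(j+1)$ times its norm. Šidák's inequality gives the first claim. For the second, apply Talagrand's inequality to this event and use Cauchy–Schwarz on the remainder. ∎

**Lemma A.2.** *Let $0<\lambda\le1/4$.*

*(a) If $\mathcal S_1,\dots,\mathcal S_J$ are convex and contain 0, then $V(\bigcup_j\mathcal S_j)\le(1+4\lambda)\max_jV(\mathcal S_j)+\lambda^{-1}\log J$.*

*(b) If $\mathcal S,\mathcal E$ are convex and symmetric and $r>0$, then*
$$V(\mathcal S+\mathcal E)\le(1+8\lambda)V(\mathcal S)+Cw(\mathcal E\cap r\mathbb B)+C\lambda^{-1}\{r^2+\mathrm{Ent}(r,\mathcal E)\}.$$
*In particular, $V(\mathcal S+\mathcal E)\le(1+8\lambda)V(\mathcal S)+Cw(\mathcal E)/\lambda$.*

*Proof.* Put $V_a(\mathcal S)=\mathbb E\sup_{\mathcal S}\{2W(z)-a\|z\|^2\}$. The third inequality above gives $\log\mathbb Ee^{\lambda\Lambda^*(\mathcal S)}\le\lambda V_{1-2\lambda}(\mathcal S)$. Hence, for arbitrary sets,
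$$V\Big(\bigcup_j\mathcal S_j\Big)\le\max_jV_{1-2\lambda}(\mathcal S_j)+\lambda^{-1}\log J.\tag{A.2}$$
For convex $\mathcal S\ni0$ and $0<a\le1$, replacing $z$ by $az$ shows that $V_a(\mathcal S)\le V(\mathcal S)/a$. This proves (a).

For (b), let $\mathcal E'=2(\mathcal E\cap r\mathbb B)$, and cover $\mathcal E$ by $e^{\mathrm{Ent}(r,\mathcal E)}$ translates of $\mathcal E'$. The map $e\mapsto V_a(\mathcal S+\mathcal E'+e)$ is concave and even, so it is largest at 0. By (A.2),
$$V(\mathcal S+\mathcal E)\le V(\mathcal S+\mathcal E')/(1-2\lambda)+\lambda^{-1}\mathrm{Ent}(r,\mathcal E).$$
Now use $\|z+e\|^2\ge(1-\lambda)\|z\|^2-\|e\|^2/\lambda$. For the last claim take $r^2=w(\mathcal E)$ and apply Sudakov's bound. ∎

### A.2 The network classes

**Proof of Lemma 4.1.1.** By induction, the restriction of $\mathcal B_{u+1}$ to the design is the convex hull of the compact set $\{\pm f_+:f\in\mathcal B_u\}\subset\mathbb R^n$. By Carathéodory's theorem, each node needs at most $n+1$ hidden nodes in the preceding layer. Compactness gives a minimizer. ∎

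**Proof of the upper bound in Lemma 4.2.1.** Let $\mathcal C$ be the compact convex set of convex 1-Lipschitz functions $F$ on $\mathbb R^d$ with $|F(0)|\le1$. Since $(F-F')_+=\max(F,F')-F'$, every $\mathcal B_u$ lies in $\mathcal C-\mathcal C$.

Put $\omega(t)=\min(t,t^{9/16})$, and suppose that the upper bound holds at depth $u$. Let $Z$ be a centered Gaussian process on a set $0\in\mathcal S\subset\mathcal B_u$. Assume that $Z_0=0$ and that its increments have standard deviation at most $h^2\omega(\|f-f'\|_{L^9(Q)}/h^2)$. Chaining gives
$$\mathbb E\sup_{\mathcal S}|Z|\le Ch^2\sum_{j\in\mathbb Z}\omega(2^j)\min\{(2^jh^2)^{-\alpha_u},\log\#\mathcal S\}^{1/2}\le Ch^{2-\alpha_u},\tag{A.3}$$
because $9/16<\alpha_u/2<1$. Such increments will come from Hölder's inequality $\|\cdot\|_2\le\|\cdot\|_1^{7/16}\|\cdot\|_9^{9/16}$.

We argue by induction on $u$. Let $X\subset\Omega$ be $t$-shattered by $\mathcal B_u$, and put $D=\#X$ and $h=D^{-1/d}$. By Remark 4.2.1 it suffices to show that $t\le Ch^{s_u}$. We may take $D$ large. Convexity and symmetry give
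$$\tfrac t2|z|_1\le\sup_{f\in\mathcal B_{u-1}}|\langle z,f_+\rangle|\qquad(z\in\mathbb R^X).\tag{A.4}$$
We construct a good $z$. The construction combines Minty's parametrization with the idea of partitions of low crossing number (Welzl, 1988; Matoušek, 1996).

By Radon's lemma, each $(d+2)$-subset $\Gamma\subset X$ carries two probability measures $\nu_\Gamma^\pm$ with disjoint supports and a common barycenter $c_\Gamma$. Put $l_\Gamma=\nu_\Gamma^+-\nu_\Gamma^-$. For convex $F$,
$$|l_\Gamma(F)|\le J_\Gamma(F):=\nu_\Gamma^+F+\nu_\Gamma^-F-2F(c_\Gamma).$$
Fix $F\in\mathcal C$ and subgradients $q_x$. Then
$$0\le F(y)-F(x)-q_x\cdot(y-x)\le(q_y-q_x)\cdot(y-x).$$
Thus, if $x+q_x$ and $y+q_y$ are within $Ch$, then $|x-y|\le Ch$ and the displayed quantities are at most $Ch^2$.

Partition the bounded range of $x+q_x$ into at most $D/(2d+4)$ cells of diameter $Ch$, and form subsets within cells. This gives at least $D/(2d+4)$ disjoint sets $\Gamma$ of diameter at most $Ch$, each with $J_\Gamma(F)\le Ch^2$.

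The functional $J_\Gamma$ is linear in $F$. The minimax theorem therefore gives one probability distribution on such families that works, on average, for every $F\in\mathcal C$. Its inclusion probabilities $\pi_\Gamma$ satisfy
$$\sum_{\Gamma\ni x}\pi_\Gamma\le1,\qquad\sum_\Gamma\pi_\Gamma\ge cD,\qquad\sum_\Gamma\pi_\Gamma|l_\Gamma(f)|\le CDh^2\quad(f\in\mathcal C-\mathcal C).$$
Let $z=\sum_\Gamma\sqrt{\pi_\Gamma}\,\xi_\Gamma l_\Gamma$, with independent standard normals $\xi_\Gamma$. Its covariance has bounded operator norm and trace at least $cD$. Hence $\mathbb E|z|_1\ge cD$, and Gaussian concentration gives $\mathbb P(|z|_1\le cD/2)\le e^{-c'D}$.

If $u\ge2$, apply (A.3) to $c\langle z,f_+\rangle/\sqrt D$, with $Q$ uniform on $X$. Then (A.4) yields $t\le Ch^{d/2+2-\alpha_{u-1}}=Ch^{s_u}$.

If $u=1$, it suffices to let $f$ range over the $d$-dimensional boundary of $\mathcal B_0$. Since $|l_\Gamma(f_+)|\le Ch$, the variance of $\langle z,f_+\rangle$ is at most $CDh^3$. Its increments have variance at most $CDh^2\|f-f'\|_\infty$. So Lemma A.1 applies with $\varrho^2=CDh^3$. For a large constant $A$, its event has probability greater than $e^{-c'D}$, and hence meets $\{|z|_1>cD/2\}$. Now (A.4) gives $t\le Ch^{(d+3)/2}$. ∎

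This bound, and Lemma A.2(b) with $\mathcal S=\{0\}$ and $r=\sqrt N$, give
$$\mathrm{Ent}(t\sqrt N,\mathcal K)\le Ct^{-\alpha_L}N,\qquad\mathbb E\|g\|^2\le V(\mathcal K)\le CN.\tag{A.5}$$

Next let $\chi$ be smooth and supported in a fixed cube. Let $\kappa$ be an even signed measure of total mass zero, put $\|\kappa\|_*=\int(1+|y|^2)\,d|\kappa|$, and let $\kappa_m$ be its image under $y\mapsto y/m$. For $f\in\mathcal C-\mathcal C$, the Hessian of $\chi f$ is a measure of bounded mass. Taking second differences gives
$$\|\kappa_m*(\chi f)\|_1\le C\|\kappa\|_*\|\chi\|_{C^2}\,m^{-2}.\tag{A.6}$$
Hence (A.3) gives, for $u\ge2$,
$$w(\kappa_m*\chi\mathcal B_u)\le C\|\kappa\|_*\|\chi\|_{C^2}\,m^{d/2-s_u}.\tag{A.7}$$

**Lemma A.3.** *Fix $u\ge1$, $\chi\in C_c^\infty$ and $t,\eta>0$. If $R$ is large, then for all $m\ge1$ and $\ell\ge Rm$, each of*
$$S_{m/R}\,\chi\mathcal B_u,\qquad(I-S_{Rm})\chi\mathcal B_u,\qquad(I-\Pi_\ell)\chi\mathcal B_u$$
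*has entropy at most $\eta m^d$ at radius $tm^{-s_u}$.*

*Proof.* Split $\chi\mathcal B_u$ into $\exp(Cr_0^{-\alpha_u}m^d)$ pieces of diameter $r=r_0m^{-s_u}$, with $r_0$ large. For the first two sets, by Sudakov's bound, it suffices to show that the image of each centered piece has width $o(m^{d/2-s_u})$ as $R\to\infty$.

On functions supported in a fixed cube, $S_{m/R}$ has Hilbert–Schmidt norm $C(m/R)^{d/2}$. This settles the first set.

For the second set and $u\ge2$, use (A.7). For $u=1$, the functions $(I-S_{Rm})\chi f_+$ have $L^1$ norm $O((Rm)^{-2})$ and supremum norm $O((Rm)^{-1})$. As in the previous proof, Lemma A.1 applies, now with $\varrho=C(Rm)^{-3/2}$ and $D=(Rm)^d$. Take $A=\log R$.

For the third set, refine the pieces using a cover of the second set for some large $R_1$. A difference $\Delta$ within a refined piece satisfies
$$\|(I-\Pi_\ell)\Delta\|\le\|(I-S_{R_1m})\Delta\|+C(R_1m/\ell)\|\Delta\|,$$
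by the Poincaré and Bernstein inequalities. Take $R$ much larger than $R_1r_0/t$. ∎

Let $\mathcal T_m$ be the trigonometric polynomials on $\mathcal X$ with frequencies in $\{-m,\dots,m\}^d$. Path norms of complex functions refer to their real and imaginary parts.

**Lemma A.4.** *For $u,m\ge1$ there is a set $\mathcal L$ of at most $Cm^d$ linear functionals on $\mathcal T_m$, each of $L^2$ norm at most one, such that*
$$\|f\|_{(u)}\le Cm^{s_u+d/2}\max_{l\in\mathcal L}|l(f)|\qquad(f\in\mathcal T_m).$$

*Proof.* For $u=1$ we recall a known Sobolev embedding (Bach, 2017; Mao, Siegel, and Xu, 2024). For $F\in C_c^\infty$, Fourier inversion in polar coordinates gives $F(x)=\int_{S^{d-1}}F_\theta(\theta\cdot x)\,d\theta$, where $\hat F_\theta(r)=c|r|^{d-1}\hat F(r\theta)$. Taylor's formula and Plancherel's theorem give
$$\|F\|_{(1)}\le C\int\|F_\theta\|_{H^2(\mathbb R)}\,d\theta\le C\|F\|_{H^{(d+3)/2}}.$$
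So $\|f\|_{(1)}\le Cm^{s_1}\|f\|$ on $\mathcal T_m$, and the Fourier coefficients serve as $\mathcal L$.

For $|t|\le b$ we have $t^2=2\int_0^b\{(t-r)_++(-t-r)_+\}\,dr$. Hence $\|f^2\|_{(u+1)}\le8\|f\|_\infty\|f\|_{(u)}$. Normalizing in the supremum norm and polarizing gives
$$\|ff'\|_{(u+1)}\le C\big(\|f\|_{(u)}\|f'\|_\infty+\|f\|_\infty\|f'\|_{(u)}\big).$$
Put $m'=\lceil m^{2/s_u}\rceil$. Splitting the frequencies into boxes, write $f=\sum_je^{2\pi i\xi_j\cdot x}f_j$, with $f_j\in\mathcal T_{m'}$ and $O((m/m')^d)$ terms. Each exponential has path norm $O(m^2)$.

For each $f_j$, use the functionals of depth $u$, together with the point evaluations on a grid of $Cm'^d$ points, divided by $(2m'+1)^{d/2}$. By Bernstein's inequality the latter control $\|f_j\|_\infty$. We obtain
$$\|f\|_{(u+1)}\le C(m/m')^d\,m^2\,m'^{d/2}\max|l(f)|\le Cm^{s_{u+1}+d/2}\max|l(f)|.\qquad∎$$

**Proof of the lower bound in Lemma 4.2.1.** Let $D=(2m+1)^d$. Among real members of $\mathcal T_m$, a ball of radius $\sqrt D/2$ has standard Gaussian measure at most $e^{-cD}$. By Šidák's inequality, the set $\{\max_{\mathcal L}|l(f)|\le A\}$ has measure at least $e^{-cD/2}$ for a large constant $A$. It therefore needs at least $e^{cD/2}$ such balls. Divide it by $CAm^{s_u+d/2}$ and apply Lemma A.4. ∎

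### A.3 Proof of Lemma 4.3.1

Rescale so that $\sigma=1$. Write $z_f=\sqrt{np}\,f$, and let $\|\cdot\|_P$ and $\|\cdot\|_n$ be the population and empirical $L^2$ norms. Put
$$\Lambda_n(f)=n\{\mathbb Q_n(f_0)-\mathbb Q_n(f_0+f)\}=2\sum_i\epsilon_if(x_i)-n\|f\|_n^2.$$
Let $\mathcal G_r=\{f\in M_n\mathcal B_L:\|f\|_P\le r\delta_n\}$. We first construct a coupling such that, for every fixed $r$,
$$\sup_{\mathcal G_r}|\Lambda_n(f)-\Lambda(z_f)|=o_{\mathbb P}(N).\tag{A.8}$$

*The coupling.* For a cell $Q$ of side $1/\ell$, let $\xi_Q=(nP(Q))^{-1/2}\sum_i\epsilon_i1_Q(x_i)$. Given the design, these sums are independent. Apply the central limit theorem in the quadratic Wasserstein distance, conditionally on the design. It couples the $\xi_Q$ with independent standard normals $\xi_Q'$ so that $\max_Q\mathbb E(\xi_Q-\xi'_Q)^2\to0$ whenever $\ell^d/n\to0$.

Since $N/n\to0$, we can let $\ell/k\to\infty$ so slowly that $\sum_Q\mathbb E(\xi_Q-\xi'_Q)^2=o(N)$. Choose $W$ with $W(\sqrt p\,1_Q)=\sqrt{P(Q)}\,\xi'_Q$. By Cauchy–Schwarz,
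$$\sup_{\mathcal G_r}\Big|\sum_i\epsilon_i\Pi_\ell f(x_i)-W(z_{\Pi_\ell f})\Big|=o_{\mathbb P}(N).$$

*The quadratic term.* Members of $\mathcal G_r$ are $M_n$-Lipschitz, so on $\mathcal X$ they are bounded by $b_n=C(M_n^d\delta_n^2)^{1/(d+2)}$. This tends to zero because $\delta_n^2\le M_n/\sqrt n$.

Let $\mathcal H=\{f-\Pi_\ell f':f,f'\in2\mathcal G_r\}$. By Lemma 4.2.1, its entropy at radius $t\delta_n$ is at most $Ct^{-\alpha_L}N$ under every probability measure on $\mathcal X$. (For $\Pi_\ell f'$, spread the measure uniformly within cells.) Let
$$e_n=\delta_n^{-2}\,\mathbb E\sup_{\mathcal H}\big|\|f\|_n^2-\|f\|_P^2\big|.$$
Symmetrization, contraction and Dudley's bound give $e_n\le Cb_n(1+e_n)^{1/2-\alpha_L/4}$. Hence $e_n\to0$.

*The remainder.* By Lemma A.3, the class $(I-\Pi_\ell)\mathcal G_r$ has $L^2(P)$ entropy $o(N)$ at radius $t\delta_n$, for every fixed $t$. Since $e_n\to0$, the same holds in probability for $\|\cdot\|_n$. Its radius in either norm is $O_{\mathbb P}(\delta_n)$. Dudley's bound, with the integrable majorant $Ct^{-\alpha_L/2}$, shows that both noise processes are $o_{\mathbb P}(N)$ on this class. This proves (A.8).

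*The maximizers.* Write $g=z_{f^*}$ with $f^*\in M_n\mathcal B_L$, and put $\theta_n=\|f_0\|_{(L)}/M_n\to0$. The function $f_0+(1-\theta_n)f^*$ is a competitor in (3.1), and $\tilde f=(\hat f_n-f_0)/(1+\theta_n)$ belongs to $M_n\mathcal B_L$. By (A.5), (A.8) and concavity, both $\Lambda_n(\tilde f)$ and $\Lambda_n(f^*)$ are at least $\Lambda^*(\mathcal K)-o_{\mathbb P}(N)$. The same then holds along the segment joining them.

If $\|z_{\tilde f}-g\|>\varepsilon\sqrt N$, take the point $f$ of that segment with $\|z_f-g\|=\varepsilon\sqrt N$. By (A.1), $\Lambda(z_f)\le\Lambda^*(\mathcal K)-\varepsilon^2N$. By (A.8), this event has vanishing probability. ∎

### A.4 Proof of Lemma 4.3.2

By (A.1), the increment $\Delta=g(W+u)-g(W)$ satisfies $\|\Delta\|^2\le\langle u,\Delta\rangle$. For a unit vector $u$, both $\langle g,u\rangle$ and $W(u)-\langle g,u\rangle$ are therefore 1-Lipschitz in $W$. They are also odd, so they are centered with variance at most one.

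Put $\bar u=\mathbb E[W(u)g]$, the derivative of $\mathbb Eg(W+tu)$ at $t=0$. The same inequality gives $\|\bar u\|^2\le\langle u,\bar u\rangle$, and hence $\|u-\bar u\|^2\le\langle u,u-\bar u\rangle$.

Let $m=\lceil\eta k\rceil$, and let $u_1,\dots,u_D$ be an orthonormal basis of the real members of $\sqrt p\,\mathcal T_m$. Put $\xi=\sum_jW(u_j)u_j$ and $r=\xi-\sum_j\langle g,u_j\rangle u_j$. Then
$$\mathbb E\|r\|^2\le D,\qquad\sum_j\|u_j-\bar u_j\|^2\le\mathbb E\langle r,\xi\rangle.$$
By Lemma A.4 and the inequalities of Šidák and Talagrand, we can write $\xi=z+e$ within this span, where
$$z\in\theta\mathcal K,\qquad\theta=CA\eta^{s_L+d/2},\qquad\mathbb E\|e\|^2\le CDe^{-A^2/2}.$$
By (A.1), $\langle r,z\rangle\le\theta\{W(g)-\|g\|^2\}\le\theta\Lambda^*(\mathcal K)$. Thus
$$\sum_j\|u_j-\bar u_j\|^2\le CD\big(A\eta^{s_L-d/2}+e^{-A^2/4}\big)\le\varepsilon D$$
if $A$ is large and then $\eta$ is small.

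On $\mathcal X$ we have $\sum_ju_j(x)^2\ge D\inf p/\sup p$. So, outside a set of volume $C\varepsilon$, Bessel's inequality gives $\mathbb Eg(x)^2\ge\sum_j\bar u_j(x)^2\ge c\eta^dN$. ∎

### A.5 Proof of Lemma 4.3.3

Fix a small $\lambda>0$. Call a convex symmetric set $\mathcal E$ *negligible* if $V(\mathcal S+\mathcal E)\le(1+8\lambda)V(\mathcal S)+\lambda N$ for every convex symmetric $\mathcal S$. By Lemma A.2(b), there is $\eta>0$ such that $w(\mathcal E)\le2\eta N$ implies negligibility. Within each step, constants may depend on the choices made in earlier steps.

**Step 1: restriction to a frequency band.** Take a smooth $\chi$ supported inside $\Omega_1$, with $|\chi|\le\sup\sqrt p$. Set
$$\mathcal K_1=\mu\Psi\chi\mathcal B_L,\qquad\mathcal E_0=\mu(\sqrt p-\Psi\chi)\mathcal B_L.$$
Each of $\mathcal K,\mathcal K_1$ lies in the other plus $\mathcal E_0$.

Lemma 4.2.1 and Dudley's bound give $w(\mathcal E_0\cap t\sqrt N\mathbb B)\le Ct^{1-\alpha_L/2}N$, uniformly in $\chi$ and $R$. Fix $t$ small. Then $\mathrm{Ent}(t\sqrt N,\mathcal E_0)/N$ can be made as small as we please. First make $\|\sqrt p-\chi\|_4$ small and use Hölder's inequality with Lemma 4.2.1. Then take $R$ large and use Lemma A.3. By Lemma A.2(b), $\mathcal E_0$ is negligible.

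**Step 2: patterns and envelopes.** Write $\alpha=\alpha_{L-1}$ and $K=k^{2\alpha}$. The recursion for $s_L$ gives
$$\mu k^{-2}=N/\sqrt K,$$
and $K=o(N)$ because $2\alpha<4\le d$.

Let $A$ be large and $t$ small. Apply Lemmas 4.2.1 and A.3 at depth $L-1$, the latter with $m=K^{1/d}$ and a cutoff equal to one on $\Omega_1$. We get an integer $\ell$ with $\ell^d\asymp K$, and a partition of $\mathcal B_{L-1}$ into at most $\exp(CA^{-\alpha}K)$ classes. Within each class,
$$\|f-f'\|_{L^9(\Omega_1)}\le Ak^{-2},\qquad\|(I-\Pi_\ell)(f-f')\|_{L^2(\Omega_1)}\le tk^{-2}.$$
Let $\mathcal N$ contain one representative of each class, and let $c=c(f)$ be the representative of $f$.

Truncate and round $\Pi_\ell(f-c)$, using the $L^9$ bound to control the truncation error. This gives a function $\phi_f$, constant on cells, with
$$\|f-c-\phi_f\|_{L^2(\Omega_1)}\le2tk^{-2}.$$
Its values lie in $k^{-2}\mathcal V$, where the finite set $\mathcal V\not\ni0$ depends only on $A$ and $t$.

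Let $\mathcal N'\subset\mathcal B_{L-1}$ be a $tk^{-2}$-net in $L^2(\Omega_1)$, with $\log\#\mathcal N'\le Ct^{-\alpha}K$. For $f'\in\mathcal N'$ and $c=c(f')$, put
$$z_{f'}=\mu\Psi\chi\{(c+\phi_{f'})_+-c_+\}.$$
If $f'$ is the net point nearest to $f\in\mathcal B_{L-1}$, then
$$\mu\Psi\chi f_+-z_{f'}=\mu\Psi\chi\{f_+-(c+\phi_{f'})_+\}+\mu\Psi\chi c_+.\tag{A.9}$$
As $f$ varies, the first term on the right has width at most $Ct^{1-\alpha/2}N$, by Dudley's bound. The second has width at most $CA^{9/16-\alpha/2}N$, by (A.6) and (A.3) with $\mathcal S=\mathcal N\cup\{0\}$. These constants do not depend on $A$ or $t$.

Let $\mathcal E_1$ be the closed absolutely convex hull of the differences (A.9), and let $\mathcal K_2$ be that of the $z_{f'}$. For small $t$ and large $A$ we have $w(\mathcal E_1)\le\eta N$. Each of $\mathcal K_1,\mathcal K_2$ lies in the other plus $\mathcal E_1$. By (A.6) and Hölder's inequality,
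$$\|z_{f'}\|\le\mu\|\Psi\chi(f'_+-c_+)\|+Ct\mu k^{-2}\le\varrho:=CA^{9/16}N/\sqrt K,\tag{A.10}$$
again with $C$ independent of $A$ and $t$.

Now define
$$b_{c,v}=\chi\,\frac{(c+k^{-2}v)_+-c_+}{k^{-2}v},\qquad a_v=\mu k^{-2}v\,1\{\phi_{f'}=k^{-2}v\}.$$
Then $|b_{c,v}|\le C$ and $z_{f'}=T_ca:=\Psi\sum_vb_{c,v}a_v$, with $\|a\|\le C_{A,t}N/\sqrt K$. Let $\mathcal A_c$ be the absolutely convex hull of 0 and the vectors $a$ belonging to the class of $c$. Thus $\mathcal K_2=\mathrm{conv}\bigcup_cT_c\mathcal A_c$.

**Step 3: the patterns can be fixed in advance.** We use Maurey's sampling argument with $m=\lceil\varrho^2/(\lambda N)\rceil$. Write $z\in\mathcal K_2$ as a convex combination of the $\pm z_{f'}$, and average $m$ independent draws from that combination. For fixed $W$, the mean value of $\Lambda$ at this average is at least $\Lambda(z)-\varrho^2/m$. Hence
$$\Lambda^*(\mathcal K_2)\le\max_{c_1,\dots,c_m\in\mathcal N}\Lambda^*\Big(\frac1m\sum_iT_{c_i}\mathcal A_{c_i}\Big)+\lambda N.$$
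By (A.10), the logarithm of the number of tuples is at most $C\lambda^{-1}A^{9/8-\alpha}N$. Since $\alpha\ge8/7>9/8$, this is at most $\lambda^2N$ if $A$ was taken large enough. Lemma A.2(a) then gives a deterministic tuple for which $\mathcal Z_0=m^{-1}\sum_iT_{c_i}\mathcal A_{c_i}\subset\mathcal K_2$ satisfies
$$V(\mathcal K_2)\le(1+4\lambda)V(\mathcal Z_0)+2\lambda N.$$
Put $T_i=T_{c_i}$ and $\mathcal A_i=\mathcal A_{c_i}/m$. Since $m\asymp N/K$, these have the sizes required of a block set.

**Step 4: averaging over affine maps.** Let $\gamma$ be within $\theta$ of the identity. Changing the first layer shows that $f\circ\gamma\in(1+C\theta)\mathcal B_L$ for $f\in\mathcal B_L$.

The operator $\Psi$ is convolution with $\kappa_k$, for a fixed even Schwartz function $\kappa$ of integral zero. With $\kappa^\gamma=|\det\mathbf G|^{3/2}\kappa(\mathbf G\,\cdot)$,
$$U_\gamma\Psi(\chi f)=\kappa^\gamma_k*\{(\chi\circ\gamma)(f\circ\gamma)\},\qquad\|\kappa^\gamma-\kappa\|_*+\|\chi\circ\gamma-\chi\|_{C^2}\le C\theta.$$
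By (A.7), $U_\gamma\mathcal K_1$ lies in $\mathcal K_1$ plus a convex symmetric set of width at most $C\theta N$.

Take $\psi$ supported close enough to the identity, and let $\mathcal Z=\int U_\gamma\mathcal Z_0\,\psi(\gamma)\,d\gamma$. Width is linear under Minkowski integration of symmetric sets. Hence $\mathcal Z\subset\mathcal K_1+\mathcal E_2$ for a convex symmetric $\mathcal E_2$ with $w(\mathcal E_2)\le2\eta N$. Averaging the maximizers over the sets $U_\gamma\mathcal Z_0$ and using concavity gives $V(\mathcal Z)\ge V(\mathcal Z_0)$.

**Conclusion.** The set $\mathcal K^*=\mathcal K+\mathcal E_0+\mathcal E_2$ contains both $\mathcal K$ and $\mathcal Z$, and $\mathcal K\subset\mathcal K_2+\mathcal E_1+\mathcal E_0$. By negligibility, Step 3 and (A.5),
$$V(\mathcal K^*)\le V(\mathcal K)+C\lambda N,\qquad V(\mathcal Z)\ge V(\mathcal K)-C\lambda N.$$
Here $C$ is independent of $\lambda$ and of all later choices. Applying (A.1) in $\mathcal K^*$ to both $g$ and $g_{\mathcal Z}$ gives $\mathbb E\|g-g_{\mathcal Z}\|^2\le C\lambda N$. ∎

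### A.6 Proof of Lemma 4.3.4

Write $\iota=(i,\gamma)$ and $B_\iota=U_\gamma T_i$. Let $\nu$ be counting measure on $\{1,\dots,m\}$ times $\psi(\gamma)\,d\gamma$. The operators $B_\iota$ are uniformly bounded. Functions in their ranges have Fourier support in $\mathbb A=\{k/(2R)\le|\xi|\le4Rk\}$.

**Step 1: a frame bound.** Let $e$ lie in the range of $\Psi$. By Plancherel's theorem in the translation $\mathbf b$,
$$\int\langle u,U_\gamma e\rangle^2\,d\mathbf b\le C\int|\hat e(\xi)|^2|\hat u(\mathbf G^\top\xi)|^2\,d\xi.$$
Under Lebesgue measure on a bounded set of matrices, $\mathbf G^\top\xi$ has density at most $C|\xi|^{-d}\le C/N$. Integrate over $\mathbf G$, and sum over the $m\dim\mathbb V\le CN$ images under the $T_i$ of an orthonormal basis. This gives the first of the equivalent bounds
$$\int\|B_\iota^*u\|^2d\nu\le C\|u\|^2,\qquad\Big\|\int B_\iota a_\iota\,d\nu\Big\|^2\le C\int\|a_\iota\|^2d\nu.\tag{A.11}$$
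They also hold with $\psi$ replaced by the indicator of the maps within $1/2$ of the identity.

**Step 2: linear maps about a point move a function off every block.** Let $u$ have Fourier support in $\mathbb A$, and put $u_{\mathbf G}(y)=u(x'+\mathbf G(y-x))$. Let $\psi_1\ge0$ be smooth and supported in $\|\mathbf G-I\|_{\rm op}\le1/2$. We claim that, uniformly in $x,x',\iota$,
$$\int\|B_\iota^*u_{\mathbf G}\|^2\psi_1(\mathbf G)\,d\mathbf G\le C\|\psi_1\|_{C^1}(\ell/k)^{1/2}\|u\|^2.\tag{A.12}$$
The components of $B_\iota^*u$ are $\Pi_\ell(b_{i,v}\Psi U_\gamma^*u)$, and the kernel of $\Psi$ has bounded $L^1$ norm. By Jensen's inequality and a change of variables, we may take $x=x'=0$ and replace $\|B_\iota^*u_{\mathbf G}\|^2$ by
$$\ell^d\sum_Q\Big(\int_Qb\,u_{\mathbf G}\Big)^2.$$
Here $|b|\le1$, the sets $Q$ are disjoint with diameter at most $C/\ell$, and neither depends on $\mathbf G$. After integration over $\mathbf G$, this is at most
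$$\ell^d\iint_{|y-y'|\le C/\ell}|\Xi(y,y')|\,dy\,dy',\qquad\Xi(y,y')=\int u(\mathbf Gy)u(\mathbf Gy')\psi_1(\mathbf G)\,d\mathbf G.$$

Let $\Delta$ be the distance from $y'$ to the line $\mathbb Ry$. Let $\mathbf w\perp y$ be a unit vector with $\mathbf w\cdot y'=\Delta$. Since $u$ has no low frequencies, $u=\sum_j\partial_ju_j$ with $\|u_j\|\le C\|u\|/k$.

Moving $\mathbf G$ in the direction $\mathbf e_j\mathbf w^\top$ fixes $\mathbf Gy$, and moves $\mathbf Gy'$ with velocity $\Delta\mathbf e_j$. Integration by parts in $\mathbf G$ therefore gives
$$|\Xi(y,y')|\le\Delta^{-1}\sum_j\int|u(\mathbf Gy)|\,|u_j(\mathbf Gy')|\,|\nabla\psi_1(\mathbf G)|\,d\mathbf G.$$
By Schur's test, the region $\Delta\ge(k\ell)^{-1/2}$ contributes at most the right side of (A.12).

On the remaining region, the kernel $\ell^d1\{|y-y'|\le C/\ell\}$ has integral $O((\ell/k)^{(d-1)/2})$ in $y'$ and $O(1)$ in $y$. Schur's test, applied to the definition of $\Xi$, gives a factor $(\ell/k)^{(d-1)/4}\le(\ell/k)^{1/2}$. This proves (A.12).

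**Step 3: smoothing.** Let $F_i^0$ be the support function of $\mathcal A_i$. By (A.1), the functional
$$z\mapsto\tfrac12\|z\|^2+\int F_i^0\big(B_\iota^*(W-z)\big)\,d\nu\tag{A.13}$$
exceeds its value at $g_{\mathcal Z}$ by at least $\frac12\|z-g_{\mathcal Z}\|^2$. For a standard Gaussian vector $\xi$ in $\mathbb V$, put
$$F_i(y)=\mathbb E\max_{a\in\mathcal A_i}\{\langle a,y+\tau\xi\rangle-\tau\|a\|^2/2\}.$$
Then $|F_i-F_i^0|\le C\tau\ell^d$. Let $\bar g$ minimize (A.13) with $F_i$ in place of $F_i^0$. It follows that $\|\bar g-g_{\mathcal Z}\|^2\le C\tau N$. Fix $\tau$ so that this is at most $\varepsilon N$, and put $Y_x=\bar g(x)/\sqrt N$.

The $F_i$ are even, so $Y_x$ is odd in $W$ and hence centered. The maximum defining $F_i$ has a $\tau^{-1}$-Lipschitz gradient. Gaussian integration by parts and Bessel's inequality give
$$\|\nabla F_i\|^2\le C\ell^d,\qquad0\preceq\nabla^2F_i\preceq CI,\qquad\|\nabla^3F_i\|_{\rm op}\le C,\qquad\|\nabla^3F_i\|_{\rm HS}^2\le C\ell^d.$$
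The first-order condition is
$$\bar g=\int B_\iota\nabla F_i\big(B_\iota^*(W-\bar g)\big)\,d\nu.\tag{A.14}$$

**Step 4: derivatives.** With all derivatives of $F_i$ evaluated at $B_\iota^*(W-\bar g)$, put
$$\mathsf R=\Big(I+\int B_\iota\nabla^2F_i\,B_\iota^*\,d\nu\Big)^{-1},\qquad\mathsf F[u_1,u_2,u_3]=\int\nabla^3F_i[B_\iota^*u_1,B_\iota^*u_2,B_\iota^*u_3]\,d\nu.$$
The operator $\mathsf R$ is a self-adjoint contraction. Let $\sqrt N\,e_x$ be the reproducing kernel at $x$ for functions with Fourier support in $\mathbb A$, so that $\|e_x\|\le C$. Implicit differentiation of (A.14) gives
$$\nabla Y_x=e_x-\mathsf Re_x,\qquad\nabla^2Y_x[u,u']=\mathsf F[\mathsf Re_x,\mathsf Ru,\mathsf Ru'].$$
In particular, $\|\nabla Y_x\|\le C$, and $\nabla Y_x$ has Fourier support in $\mathbb A$.

Applying (A.11) to one argument of $\mathsf F$ gives $\|\mathsf F\|_{\rm HS}^2\le Cm\ell^d\le CN$. Thus $Y_x\in\mathbb D^{2,4}$. Since $\int e_x\otimes e_x\,dx\preceq I/N$, we also have
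$$\int\|\nabla^2Y_x\|_{\rm HS}^2\,dx\le C.\tag{A.15}$$

Define the seminorm $[u]=(\int\|B_\iota^*u\|^4d\nu)^{1/4}$. By (A.11), $[u]\le C\|u\|$. Hölder's inequality with exponents $4,4,2$ gives
$$\|\nabla^2Y_x\|_{\rm op}\le C[\mathsf Re_x]\le C[e_x]+C[\nabla Y_x]\le C.\tag{A.16}$$
Bounded patterns imply $\|B_\iota a\|_\infty\le C\ell^{d/2}\|a\|$. Hence $\|B_\iota^*e_x\|^2\le C\ell^d/N$, and so $[e_x]\to0$ uniformly in $x$. It remains to show that $\int_{\mathcal X}\mathbb E[\nabla Y_x]\,dx\to0$.

**Step 5: reduction to mean influences.** Let $\zeta_x$ be the derivative of the projection of $Y_x$ onto the Wiener chaoses of order at most $q$. It has Fourier support in $\mathbb A$, and $\mathbb E\|\zeta_x\|^2\le C$. The chaos expansion and (A.15) give
$$\int\mathbb E\|\nabla Y_x-\zeta_x\|^2dx\le C/q.\tag{A.17}$$
Hypercontractivity and (A.11) give
$$\mathbb E\big([\zeta_x]^4\big)\le9^q\int\big(\mathbb E\|B_\iota^*\zeta_x\|^2\big)^2d\nu\le C9^q\sup_\iota\mathbb E\|B_\iota^*\zeta_x\|^2.\tag{A.18}$$

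**Step 6: every mean influence is small.** Let $\beta$ be an affine map within a small distance $\theta$ of the identity, with linear part $\mathbf G$. The noise $W'=U_\beta^*W$ is again white.

The function $\bar g'=U_\beta\,\bar g(W')$ solves (A.14) with $\psi$ replaced by the density $\psi'$ of $\gamma\circ\beta$. We have $\|\psi-\psi'\|_\infty\le C\theta$. By (A.11), the two right sides of (A.14) differ by at most $C\theta\sqrt N$ at any common argument. Monotonicity of the gradient of a convex function then gives $\|\bar g-\bar g'\|\le C\theta\sqrt N$.

Project onto the chaoses of order at most $q$ and differentiate. This yields
$$\int\mathbb E\big\|\zeta_x(W)-|\det\mathbf G|^{1/2}U_\beta\,\zeta_{\beta x}(W')\big\|^2dx\le Cq\theta^2.$$
Average over $\beta$ with a smooth probability density $\psi_\theta$ supported within $\theta$ of the identity. Then
$$\int_{\mathcal X}\sup_\iota\mathbb E\|B_\iota^*\zeta_x\|^2dx\le Cq\theta^2+C\sup_{x\in\mathcal X,\ \iota}\int\mathbb E\|B_\iota^*U_\beta\zeta_{\beta x}\|^2\psi_\theta(\beta)\,d\beta.$$

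In the last integral write $\beta(y)=x'+\mathbf G(y-x)$. This change of variables has Jacobian one, and $x'$ ranges over a bounded set. For fixed $x'$, apply (A.12) to each realization of $\zeta_{x'}$. The integral is at most $C_\theta(\ell/k)^{1/2}$.

Let $n\to\infty$ and then $\theta\to0$. By (A.18), $\int_{\mathcal X}\mathbb E([\zeta_x]^4)\,dx\to0$ for each fixed $q$. Letting $q\to\infty$ in (A.17) shows that $\int_{\mathcal X}\mathbb E[\nabla Y_x]\,dx\to0$. The lemma follows from (A.16). ∎

### A.7 Proof of Theorem 4.3.1 and Corollary 4.3.1

Put $X_x=g(x)/\sqrt{Np(x)}$ and $v_n(x)^2=\mathbb EX_x^2$. The bounds on $v_n$ follow from (A.5) and Lemma 4.3.2.

By the start of Section A.4, $g$ is centered and its covariance operator is at most $I$. Its trace is at most $CN$. Therefore
$$\iint\mathrm{Cov}(X_x,X_{x'})^2\,dx\,dx'\le C/N\to0.$$
Fix $\varepsilon>0$, and let $X=\sum_jc_jX_{x^j}$. For large $n$, outside a set of tuples of volume $\varepsilon$, the variance of $X$ is bounded below by some $c_\varepsilon>0$ and equals $(1+o(1))\sum_jc_j^2v_n(x^j)^2$.

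By Lemmas 4.3.3 and 4.3.4, we can choose $Y=\sum_jc_jY_{x^j}/\sqrt{p(x^j)}$ with $\int\mathbb E(X-Y)^2\le\varepsilon^4c_\varepsilon$. Outside a further set of volume $\varepsilon$, we then have $\mathbb E(X-Y)^2\le\varepsilon^3\,\mathrm{Var}\,X$.

On the remaining tuples, Remark 4.3.1 and Lemma 4.3.4 show that the total variation distance between $Y$ and $\mathcal N(0,\mathrm{Var}\,Y)$ has an integral tending to zero. By Chebyshev's inequality, the integrated Kolmogorov distance between $X$ and $\mathcal N(0,\mathrm{Var}\,X)$ has upper limit at most $C\varepsilon$. Lemma 4.3.1 allows us to replace $X$ by $\delta_n^{-1}\sum_jc_j(\hat f_n-f_0)(x^j)$. Since $\varepsilon$ is arbitrary, the theorem follows.

For the corollary, every subsequence has a further subsequence along which, for almost every $x$, the $G$ independent standardized errors converge to standard normals. The common factor $\delta_nv_n(x)$ cancels in the Student statistic, so the coverage converges to $1-a$. Dominated convergence completes the proof. ∎
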